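# Bandit Multiclass Classification with Noisy Feedback: Trading Error with Running Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandit classification with $K$ classes and i.i.d. contexts in $\mathbb R^d$ that are linearly separable with margin $1/\mathrm{poly}(d)$. Each feedback bit is wrong with an unknown probability, which may depend on the context and the prediction and is at most a constant $\eta<1/2$. For $K\le d^{1/4}$ and $\epsilon\ge e^{-d}$, we reach error $\epsilon$ in time $\exp\big(\tilde O(\sqrt{d\ln(1/\epsilon)})\big)$. If Learning with Errors (LWE) is exponentially hard and the margin is a small enough inverse polynomial, this exponent is optimal within a factor $O(\ln d)$ for $\ln^5d\le\ln(1/\epsilon)\le d/\ln^2d$. Under the same conditions, for $\sqrt d\ln^4d\le\ln T\le d/\ln^2d$, the best expected number of mistakes in $T$ rounds and $\mathrm{poly}(T)$ time is $T^{1-\tilde\Theta(\ln T/d)}$. With polynomially many classes, the same hardness assumption implies that $2^{\Omega(d)}$ time is needed to be right on even 1% of the rounds.

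## 1 Setting and Results

Biased Halving, from Section 2 of the note [1], accepts more mistakes in return for less computation. Its rough analysis balances the two at $\exp(\tilde O(\sqrt{Kd}))$, with a mistake bound that does not depend on the horizon. It discards hypotheses permanently, so one wrong feedback bit can remove the true classifier. We ask what the trade-off becomes when the feedback is unreliable.

**Assumption 1** (i.i.d. contexts with a margin)**.** *The contexts $x_t$ are drawn independently from an arbitrary unknown distribution $\mathcal D$ on the unit ball of $\mathbb R^d$. There are $w_1,\dots,w_K$ of norm at most 1 and $\gamma\in(0,1]$ such that every context has a label $y(x)$ with $\langle w_{y(x)}-w_j,x\rangle\ge\gamma$ for all $j\ne y(x)$.*

**Assumption 2** (noisy feedback)**.** *After predicting $\tilde y_t=i$, the learner sees only a bit $z_t$. Given $x_t$, $\tilde y_t$ and the past, this bit is 1 with probability $r_i(x_t)$. The functions $r_i$ are unknown and satisfy*
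$$r_{y(x)}(x)\ge1-\eta,\qquad r_i(x)\le\eta\quad\text{for } i\ne y(x).$$

This includes labels that are corrupted with probability at most $\eta$ (Massart noise). Throughout, $\eta\in(0,1/2)$ is a fixed known constant, and all other constants may depend on it. We write $\Delta=\frac12-\eta$ and $L=\lceil\log_2(2/\gamma)\rceil$.

**Definition 1** (mistakes and cost)**.** *The number of mistakes is $M_T=\sum_{t=1}^T\mathbf 1[\tilde y_t\ne y(x_t)]$. A learner reaches error $\epsilon$ at cost $\tau$ if it runs in time $\tau$ and returns a classifier $h$, computable in time $\tau$, with $\Pr[h(x)\ne y(x)]\le\epsilon$. The probability is over the training and a fresh context.*

By playing $h$ after training, such a learner gets
$$\mathbb E[M_T]\le\tau+\epsilon T\quad\text{in total time at most }\tau(T+1).\tag{1}$$

Our two lower bounds use the exponential hardness of LWE, stated as Assumption 3 in Section 2. They apply to all learners, with no restriction on their hypotheses. In both, $c,C>0$ are suitable constants and $d$ is sufficiently large.

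**Theorem 1.** *Suppose Assumption 3 holds. Let $K\ge2$, and let $k$ be an integer with $1\le k\le cd/\ln^2d$. Every learner that plays $T$ rounds in total time $e^{c\sqrt{kd}}$ has $\mathbb E[M_T]\ge Td^{-Ck}$ on some instance satisfying Assumptions 1 and 2 with $\gamma=d^{-C}$.*

**Theorem 2.** *Suppose Assumption 3 holds. There is $K\le d^C$ such that every learner that plays $T$ rounds in total time $e^{cd}$ has $\mathbb E[M_T]\ge0.99\,T$ on some instance satisfying Assumptions 1 and 2 with $\gamma=d^{-C}$.*

The upper bound needs no hardness assumption.

**Theorem 3.** *Under Assumptions 1 and 2, for all $d,K\ge2$ and $\epsilon\le1/2$, Algorithm 4 reaches error $\epsilon$ at cost*
$$\exp\Big(O\Big(\sqrt{dL\ln(K/\epsilon)}+\ln(1/\epsilon)+\sqrt d\,L^2+K^2L(L+\ln d)\ln K\Big)\Big).$$

Theorems 1 and 3 nearly meet, which is our main conclusion.

**Corollary 4.** *Suppose Assumption 3 holds. Fix constants $b\ge C$ and $A\ge2$. Consider the instances satisfying Assumptions 1 and 2 with $\gamma=d^{-b}$ and $2\le K\le d^{1/4}$, for large $d$.*

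*(a) If $\ln^5d\le\ln(1/\epsilon)\le d/\ln^2d$, the least worst-case cost $\tau$ of reaching error $\epsilon$ satisfies*
$$\Omega\Big(\sqrt{d\ln(1/\epsilon)/\ln d}\Big)\le\ln\tau\le O\Big(\sqrt{d\ln(1/\epsilon)\ln d}\Big).$$

*(b) If $\sqrt d\ln^4d\le\ln T\le d/\ln^2d$, the least worst-case value of $\mathbb E[M_T]$ among learners with total time $T^A$ lies between*
$$T\exp\Big(-O\Big(\frac{\ln^2T\,\ln d}{d}\Big)\Big)\quad\text{and}\quad T\exp\Big(-\Omega\Big(\frac{\ln^2T}{d\ln d}\Big)\Big).$$

The obstacle is computational. Each mistake loses at least $2\Delta$ in expected feedback. So Exp4 [2], run over a net of classifiers, makes $O(K\sqrt{dLT})$ mistakes in expectation. In the range of (b), efficient learners make $T^{1-o(1)}$.

**Discussion.** The noiseless problem is due to Kakade et al. [3]. Beygelzimer et al. [4] gave efficient algorithms for it with finite mistake bounds.

The closest algorithm to ours is that of Patel and Vempala [5]. They learn intersections of $K$ halfspaces with a margin in time $\exp(O(\sqrt{d\ln(1/\gamma)\ln K}))\,\mathrm{poly}(K,1/\gamma,1/\epsilon)$, using positive examples as exact constraints. Alman, Patel and Servedio [6] and Lu [7] learn from a few halfspaces without a margin, also with noiseless labels. In these three results the dependence on $1/\epsilon$ is polynomial. Corollary 4 shows that under noise it becomes $\exp(\tilde\Theta(\sqrt{d\ln(1/\epsilon)}))$.

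For two classes with Massart noise, polynomial time gives error $\eta+\epsilon$ against the noisy labels [8], which need not recover the true labels. Diakonikolas et al. [9] proved superpolynomial hardness from subexponential LWE. Superpolynomial statistical query lower bounds are known for noisy multiclass labels [10]. On the Boolean cube, arbitrary label noise can be handled in time $2^{O(d/\log\log d)}$ at fixed accuracy [11].

## 2 Lower Bounds for Time-Bounded Algorithms

In this section we turn LWE samples into bandit rounds. As in [9, 12], we use a hidden periodic signal and a polynomial feature map. A random change of modulus, in the spirit of [13], removes all peaks of the signal but one. Splitting the secret into blocks then exchanges the probability of that peak for a smaller dimension.

**Assumption 3** (exponential LWE)**.** *There are a constant $c_0>0$, integers $B=B(n)\ge1$ and $q=q(n)$ with $n^3B\le q\le\mathrm{poly}(n)$, and a distribution $\chi$ on the integers in $[-B,B]$, such that the following holds for all large $n$. No algorithm with running time $2^{c_0n}$, even a non-uniform one, distinguishes these two streams with advantage $2^{-c_0n}$:*

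- *(planted) pairs $(a,\ \langle a,s\rangle+e \bmod q)$, where $s\sim\chi^n$ is fixed, and uniform $a\in\mathbb Z_q^n$ and $e\sim\chi$ are fresh;*
- *(null) independent uniform pairs in $\mathbb Z_q^n\times\mathbb Z_q$.*

This is LWE [14] in its short-secret form [15], with $\chi$ typically a truncated discrete Gaussian. It is stronger than the subexponential assumption in [9].

Let $n=k\ell$, and split vectors of length $n$ into $k$ blocks of length $\ell$. Put $P=n^2q$, $R=n^2P$ and $U=nRB$. Note that $U\le P^2$ and $U\le\mathrm{poly}(n)$. We write $\{\cdot\}$ for the fractional part.

**Algorithm 1:** Simulating one round

1. Take a pair $(a,b)$ from the stream.
2. Draw a uniform prime $p\in[P,2P]$ and independent uniform $\kappa_1,\dots,\kappa_k\in\{1,\dots,p-1\}$.
3. For each coordinate $l$, lying in block $j$, draw $g''_l$ uniformly from $[R]$. Then draw $g'_l$ uniformly among the values in $[R]$ with $\lfloor q\{\kappa_j(g'_l-g''_l)/p\}\rfloor=a_l$.
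4. Let $g=g'-g''$, with blocks $g^{(1)},\dots,g^{(k)}$.
5. For $o\in\mathbb Z^k$, let $\mathrm{bit}(o)=1$ if $b/q-\sum_j\kappa_jo_j/p$ is within $\eta/4$ of an integer, and $\mathrm{bit}(o)=0$ otherwise.

A round takes $\mathrm{poly}(n)$ time. In the planted case let $u_j=\langle s^{(j)},g^{(j)}\rangle$, so that $|u_j|\le U$.

**Lemma 1.** *Let $n$ be large and $o\in\{-U,\dots,U\}^k$. In the null case, $\Pr[\mathrm{bit}(o)=1\mid g]=\eta/2\pm o(1)$. In the planted case, for every fixed $s$:*

*(i) if $u=o$, then $\mathrm{bit}(o)=1$;*

*(ii) for every $g$ with $u\ne o$, $\Pr[\mathrm{bit}(o)=1\mid g]=\eta/2\pm o(1)$;*

*(iii) $\Pr[u=0]\ge\frac12(2U+1)^{-k}$.*

*The error terms are uniform in $s,g,o$ and $k$.*

*Proof.* In the null case $b$ is uniform and independent of $(p,\kappa,g)$, which gives the first claim.

Condition on $(p,\kappa)$. In Step 3, each value of $a_l$ allows $p/q\pm1$ residues modulo $p$. Each residue comes from $R/p\pm1$ values of $g'_l$. So there are $(1\pm O(n^{-2}))R/q$ allowed values. The $a_l$ are independent and uniform, so every pair $(g',g'')$ has probability $(1\pm O(1/n))R^{-2n}$.

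If $(g',g'')$ were exactly uniform, then $u_j=0$ would be a collision between two i.i.d. variables with at most $2U+1$ values. These events would be independent over $j$. This proves (iii).

Step 3 gives $|a_l/q-\{\kappa_jg_l/p\}|\le1/q$. Since $s$ is integral,
$$\frac bq-\sum_j\frac{\kappa_jo_j}p\equiv\sum_j\frac{\kappa_j(u_j-o_j)}p+\zeta\pmod 1,\qquad|\zeta|\le\frac{(n+1)B}q\le\frac2{n^2}.\tag{2}$$
This proves (i).

For (ii), Bayes' rule and the estimate above show that the law of $(p,\kappa)$ given $g$ is within a factor $1\pm O(1/n)$ of its law in Step 2. So we may use the latter. Choose $j$ with $u_j\ne o_j$. As $|u_j-o_j|\le2P^2$, at most two primes in $[P,2P]$ divide this number. The number of primes in $[P,2P]$ tends to infinity, so $p$ is one of those two with probability $o(1)$. For any other $p$, the sum $\sum_j\kappa_j(u_j-o_j)$ is within total variation distance $1/p$ of uniform modulo $p$. Now (ii) follows from (2). □

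In the next two proofs we enforce the learner's time bound with a clock, so that it also holds on the null stream.

*Proof of Theorem 1.* Take $\ell=\lfloor\sqrt{(d-1)/k}\rfloor$, so that $\sqrt{kd}/3\le n\le d$. Show the learner the context
$$x=\frac1{2nR^2}\big(1,\ g^{(1)}\otimes g^{(1)},\ \dots,\ g^{(k)}\otimes g^{(k)}\big).$$
It has norm at most 1 and $1+k\ell^2\le d$ coordinates, and we pad it with zeros. Answer prediction 2 with $\mathrm{bit}(0)$, prediction 1 with $1-\mathrm{bit}(0)$, and any other prediction with 0.

In the planted case, set
$$w_1=\frac1{2nB^2}\big(-\tfrac12,\ s^{(1)}\otimes s^{(1)},\ \dots,\ s^{(k)}\otimes s^{(k)}\big),\qquad w_2=0,\qquad w_i=-\mathbf e_1\ \ (i\ge3).$$
Then $\langle w_1,x\rangle=(\sum_ju_j^2-\frac12)/(4U^2)$. So the label is 2 when $u=0$ and 1 otherwise, with margin $1/(8U^2)$. For each fixed $s$ the simulated rounds are i.i.d., and Lemma 1 gives Assumption 2. Choose $C$ so large that the margin is at least $d^{-C}$ and, by (iii), $\Pr[y(x)=2]\ge4d^{-Ck}$.

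Run the learner, and declare "planted" with probability $\frac12+G$, where
$$G=\frac1T\sum_{t=1}^T\mathbf 1[\tilde y_t=2]\,(z_t-\tfrac12).$$
In the null case $\mathbb E[G]\le0$. In the planted case, (i) shows that the $t$-th summand is at least $\frac12\mathbf 1[y(x_t)=2]-\frac12\mathbf 1[\tilde y_t\ne y(x_t)]$. If $\mathbb E[M_T]<Td^{-Ck}$ for every $s$, then $\mathbb E[G]\ge d^{-Ck}$.

For small enough $c$, the condition $k\le cd/\ln^2d$ makes this advantage at least $2^{-c_0n}$. The running time $e^{c\sqrt{kd}}\mathrm{poly}(d)$ is then at most $2^{c_0n}$. This contradicts Assumption 3. □

*Proof of Theorem 2.* Take $k=1$ and $n=d-1$. The classes are the integers $o\in[-U,U]$. The context is $x=(1,g)/(2nR)$, and prediction $o$ is answered with $\mathrm{bit}(o)$. In the planted case let $w_o=(-o^2,\,2os)/(3U^2)$. Then
$$\langle w_o,x\rangle=\frac{u^2-(u-o)^2}{6nRU^2},$$
so the label is $u$, with margin $1/(6nRU^2)$. Assumption 2 again follows from Lemma 1.

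Declare "planted" with probability $\frac1T\sum_tz_t$. In the null case its expectation is at most $\eta/2+o(1)$. If $\mathbb E[M_T]<0.99\,T$ for every $s$, then in the planted case its expectation is at least $0.01+0.99\,\eta/2-o(1)$. The difference is a positive constant, which contradicts Assumption 3 for small $c$. □

**Discussion.** The instances of Theorem 1 have ordinary Massart label noise. Those of Theorem 2 use the extra freedom in Assumption 2 that every wrong class may be confirmed with constant probability.

## 3 Biased Halving without Labels

In this section we look for a region that lies mostly inside an unknown rare halfspace and is not too small. We use only the contexts, so the noise plays no role. Searching for such regions is an idea of [6].

Put
$$\xi=\Delta/2,\qquad\rho=\xi\gamma/48,\qquad N=\lceil4/\rho^2\rceil.$$
For a distribution $\nu$ and a set $H$, we write $\nu|H$ for the conditional distribution.

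**Algorithm 2:** $\mathrm{Cut}(\nu,m)$

1. Draw $x^1,\dots,x^m$ independently from $\nu$. For $\theta\in\mathbb R^d$ define
$$H(\theta)=\Big\{x:\ \langle\theta,x\rangle\ge\min_{i\le m}\langle\theta,x^i\rangle-\rho\|\theta\|\Big\}.$$
2. Set $\theta_1=0$. For $s=1,\dots,N$, let $i_s$ minimize $\langle\theta_s,x^i\rangle$, draw $x'_s\sim\nu|H(\theta_s)$, and set $\theta_{s+1}=\theta_s+x^{i_s}-x'_s$.
3. Return $H(\theta_s)$ for a uniformly random $s\in[N]$.

The first lemma is the count behind Biased Halving [1], which also appears in [5]. Each guessed point costs a direction a factor $\alpha$, so a few points exhaust all the directions.

**Lemma 2.** *Let $\nu$ be a distribution on the unit ball. With probability at least $1-(5/\rho)^d\alpha^m$ over Step 1, we have $\nu(H(\theta))\ge\alpha$ for all $\theta$.*

*Proof.* Take a $\rho/2$-net of the unit sphere with at most $(5/\rho)^d$ points. For $\theta'$ in the net, let $F(z)=\nu(\{x:\langle\theta',x\rangle\ge\langle\theta',z\rangle\})$. We have $\Pr_{z\sim\nu}[F(z)<\alpha]\le\alpha$. So, with the stated probability, every net point has some $i$ with $F(x^i)\ge\alpha$.

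Then each set $\{x:\langle\theta',x\rangle\ge\min_i\langle\theta',x^i\rangle\}$ has mass at least $\alpha$. This set is contained in $H(\theta)$ whenever $\theta/\|\theta\|$ is within $\rho/2$ of $\theta'$. Finally, $H(0)=\mathbb R^d$. □

In [1, 5], correctly labeled examples are used to select a useful halfspace. Here the Perceptron iteration in Step 2 takes their place.

**Lemma 3.** *Let $\nu$ be a distribution on the unit ball, $\|v\|\le1$ and $\lambda\ge0$. Suppose $\nu(\langle v,x\rangle\ge\lambda)\ge\beta>0$, and put $\alpha=\frac\beta2(\rho/5)^{d/m}$. With probability at least $\beta^m\rho/4$, every $H(\theta)$ has mass at least $\alpha$ and the returned set $H$ satisfies*
$$\mathbb E_{x\sim\nu|H}\langle v,x\rangle\ge\lambda-3\rho.$$

*Proof.* All $m$ points satisfy $\langle v,x^i\rangle\ge\lambda$ with probability at least $\beta^m$. The event of Lemma 2 fails with probability at most $(\beta/2)^m$. So both events hold with probability at least $\beta^m/2$. Fix such points.

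Since $x'_s\in H(\theta_s)$, we have $\langle\theta_s,x^{i_s}-x'_s\rangle\le\rho\|\theta_s\|$. Hence
$$\|\theta_{s+1}\|^2\le(\|\theta_s\|+\rho)^2+4.$$
Induction gives $\|\theta_{s+1}\|\le\rho s+2\sqrt s$, so $\|\theta_{N+1}\|\le2\rho N$. Therefore
$$\frac1N\sum_s\langle v,x'_s\rangle=\frac1N\sum_s\langle v,x^{i_s}\rangle-\frac{\langle v,\theta_{N+1}\rangle}N\ge\lambda-2\rho.$$

Let $X$ be the mean of $\langle v,x\rangle$ under $\nu|H$, for the returned $H$. Taking expectations above gives $\mathbb E[X]\ge\lambda-2\rho$. As $X\le1$, it follows that
$$\Pr[X\ge\lambda-3\rho]\ge\frac{\rho}{1-\lambda+3\rho}\ge\frac\rho2.\qquad\square$$

A positive mean does not yet put most of the region on the positive side. But as long as a constant fraction remains on the other side, one more cut multiplies the mean by a constant factor.

**Algorithm 3:** $\mathrm{Trial}(A,\beta)$

1. Set $J=1+\lceil\ln(4/\gamma)/\ln(1+\xi/4)\rceil$, $m_0=\lceil\sqrt{dL/\ln(2/\beta)}\rceil$, and $m_l=\lceil\sqrt d\rceil$ for $l\ge1$.
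2. Set $R_0=A$. For $l=0,\dots,J$, let $R_{l+1}=R_l\cap\mathrm{Cut}(\mathcal D|R_l,\,m_l)$.
3. Return all the regions produced.

For a sufficiently large constant $C_1$, let
$$\Gamma=C_1\Big(\sqrt{dL\ln(2/\beta)}+\ln(2/\beta)+\sqrt d\,L^2\Big).$$
To draw from a conditional distribution, we predict arbitrarily until a context in the required set arrives. If the wait exceeds $\lceil e^{3\Gamma}\rceil$ rounds, the trial stops and returns the regions it already has.

**Lemma 4.** *A trial uses $e^{O(\Gamma)}$ rounds. Suppose $\|v\|\le1$ and $\Pr[x\in A,\ \langle v,x\rangle\ge\gamma/2]\ge\beta$. Then, with probability at least $e^{-\Gamma}/2$, the trial returns a region $R\subseteq A$ with*
$$\Pr[x\in R]\ge e^{-\Gamma}\quad\text{and}\quad\Pr[\langle v,x\rangle\le0\mid x\in R]\le\xi.\tag{3}$$

*Proof.* First ignore the limit on waiting. Let $\mu_l=\mathbb E[\langle v,x\rangle\mid x\in R_l]$. Call a cut successful if the event in Lemma 3 occurs. For the first cut we use $\lambda=\gamma/2$, and success gives $\mu_1\ge\gamma/4$.

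Suppose $\mu_l\ge\gamma/4$ and $R_l$ violates the second condition in (3). Let $\lambda=(1+\xi/2)\mu_l$, and let $\beta'$ be the probability that $\langle v,x\rangle\ge\lambda$ under $\mathcal D|R_l$. Then $\mu_l\le(1-\xi)\lambda+\beta'$, so
$$\beta'\ge\xi\mu_l/2\ge\rho.$$
We can thus apply Lemma 3 with mass bound $\rho$. Since $3\rho\le\xi\mu_l/4$, success gives $\mu_{l+1}\ge(1+\xi/4)\mu_l$. The means never exceed 1. So an unbroken run of successes reaches, for some $l\le J$, a region satisfying the second condition in (3).

It remains to add up the costs. We have $\ln(5/\rho)=O(L)$ and $J=O(L)$. For the first cut, both the success probability and the retained fraction of mass are at least
$$\exp\big(-O(m_0\ln(2/\beta)+dL/m_0+L)\big).$$
For each later cut, both are at least $\exp(-O(\sqrt d\,L))$. Also $\Pr[x\in A]\ge\beta$.

So, for large $C_1$, the run of successes has probability at least $e^{-\Gamma}$. Along it, the final region and every set that we sample from have mass at least $e^{-\Gamma}$. A trial makes at most $e^\Gamma$ draws. The probability that some draw from a set of mass at least $e^{-\Gamma}$ waits too long is at most $e^\Gamma\exp(-e^{2\Gamma})\le e^{-\Gamma}/2$. □

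**Discussion.** Only the first cut pays for the rarity of the halfspace. Guessing $m$ points in it costs $m\ln(1/\beta)$ in the exponent, and the cut costs $dL/m$ in mass. Balancing these two costs gives the square root in Corollary 4.

## 4 Polynomials That Single Out the Label

Section 3 will let us find contexts where a class is wrongly believed to be correct. We also need to make progress where no class is believed to be correct. For this we use Newman's rational approximation of the sign [16], combined over several halfspaces as in [17, 4].

Let $k=\lceil\log_9(2K/\Delta)\rceil$ and $D=K^2k(L+1)$.

**Lemma 5.** *There are nonnegative polynomials $S_1,\dots,S_K$ in $x$, of degree at most $D$, with the following properties. The absolute values of the coefficients of each $S_i$ sum to at most $(4\sqrt d)^D$. For every context $x$ and every $f\in[0,\frac12]^K$,*
$$\sum_{i=1}^KS_i(x)\,(r_i(x)-f_i)\ge\frac\Delta2\,2^{-DL}.$$

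*Proof.* Define
$$\pi(s)=\prod_{l=0}^L(s+2^{-l})^{2k},\qquad\psi(s)=\pi(s)+\pi(-s).$$
For all real $s$ we have $\psi(s)\ge\pi(0)=2^{-kL(L+1)}$.

Let $s\in[\gamma/2,1]$. Every ratio $|2^{-l}-s|/(2^{-l}+s)$ is at most 1. For some $l\le L$ we have $2^{-l}\le s\le2^{1-l}$, and that ratio is at most $1/3$. Hence $\pi(-s)\le9^{-k}\pi(s)$.

Put $s_{ij}=\frac12\langle w_i-w_j,x\rangle\in[-1,1]$, and define
$$Q=\prod_{i<j}\psi(s_{ij}),\qquad S_i=Q\prod_{j\ne i}\frac{\pi(s_{ij})}{\psi(s_{ij})}.$$
Since $\psi$ is even, the denominators cancel. So $S_i$ is a product of $\binom K2$ nonnegative polynomials, each of degree at most $2k(L+1)$. The absolute coefficients of each factor sum to at most $2(2\sqrt d)^{2k(L+1)}$. This gives the bounds on the degree and the coefficients. We also have $Q\ge2^{-DL}$.

Let $y=y(x)$. Since $s_{yj}\ge\gamma/2$ for all $j\ne y$, and $K9^{-k}\le\Delta/2$,
$$S_y\ge(1-\Delta/2)\,Q,\qquad\sum_{i\ne y}S_i\le\Delta Q/2.$$
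Now $r_y-f_y\ge\Delta$, and $r_i-f_i\ge-\frac12$ for the other classes. The sum in the lemma is therefore at least $\Delta Q(1-\frac\Delta2-\frac14)\ge\Delta Q/2$. □

The learner never constructs these polynomials. It only tests their monomials.

## 5 Gradient Descent on the Feedback Probabilities

In this section we put the two kinds of tests together. The learner keeps an estimate $f=(f_1,\dots,f_K)$ of $r=(r_1,\dots,r_K)$ and predicts $h_f(x)=\arg\max_if_i(x)$. It corrects $f$ whenever a test correlates with the residual, as in multicalibration [18]. Define
$$A_j=\{x:f_j(x)>\tfrac12\}\quad(j\in[K]),\qquad A_0=\{x:\max_jf_j(x)\le\tfrac12\}.$$
For a function $\phi$ with values in $[-1,1]$, write
$$\mathrm{corr}(\phi,i)=\mathbb E\big[\phi(x)(r_i(x)-f_i(x))\big].$$

Set $\beta=\epsilon/(4K^2)$, and let $\Gamma$ be as in Section 3. Let $\delta$ be the largest power of two with
$$3\delta\le\min\Big\{\frac\Delta2e^{-\Gamma},\ \ \frac{\epsilon\Delta\,2^{-DL}}{8K(4\sqrt d)^D}\Big\},$$
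and let $E=\lfloor K/\delta^2\rfloor+1$.

**Algorithm 4:** Learning from noisy feedback

Start with $f\equiv0$. Repeat the following for at most $E$ epochs, using fresh rounds in every step, and then return $h_f$.

1. For each $j\in[K]$, run $\lceil2e^\Gamma\ln(4E/\epsilon)\rceil$ independent copies of $\mathrm{Trial}(A_j,\beta)$.
2. Form a list $\Phi$ of tests. It contains the indicators of all returned regions, and the products of $\mathbf 1_{A_0}$ with all monomials of degree at most $D$.
3. Predict uniformly at random for $O(K^2\delta^{-2}\ln(KE|\Phi|/\epsilon))$ rounds. Estimate each $\mathrm{corr}(\phi,i)$ by the average of $\phi(x_t)\big(Kz_t\mathbf 1[\tilde y_t=i]-f_i(x_t)\big)$.
4. If all estimates are below $2\delta$ in absolute value, stop and return $h_f$. Otherwise take a pair $(\phi,i)$ whose estimate is not, and let $\sigma$ be the sign of that estimate. Replace $f_i$ by $f_i+\sigma\delta\phi$, clipped to $[0,1]$.

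**Lemma 6.** *Suppose $h_f$ has error more than $\epsilon/2$ at the start of an epoch. With probability at least $1-\epsilon/(4E)$, there are $\phi\in\Phi$ and $i\in[K]$ with $|\mathrm{corr}(\phi,i)|\ge3\delta$.*

*Proof.* If $h_f(x)=j$, then $x\in A_0\cup A_j$. So one of two cases holds.

*Case 1: $\Pr[x\in A_j,\ y(x)=i]\ge\beta$ for some $i\ne j$.* Apply Lemma 4 to $A_j$ with $v=(w_i-w_j)/2$. With the stated probability, some trial returns a region $R\subseteq A_j$ satisfying (3). If $\langle v,x\rangle>0$, then $j$ is not the label of $x$, and so $r_j(x)\le\eta$. Thus
$$\mathbb E[r_j(x)\mid x\in R]\le\eta+\xi=\tfrac12-\tfrac\Delta2.$$
Since $f_j>\frac12$ on $R$, we get $\mathrm{corr}(\mathbf 1_R,j)\le-\frac\Delta2e^{-\Gamma}\le-3\delta$.

*Case 2: $\Pr[x\in A_0]\ge\epsilon/4$.* By Lemma 5,
$$\sum_{i=1}^K\mathbb E\big[\mathbf 1_{A_0}S_i\,(r_i-f_i)\big]\ge\frac{\epsilon\Delta}8\,2^{-DL}.$$
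Expand the $S_i$ into monomials. The absolute coefficients total at most $K(4\sqrt d)^D$. So one of the monomial tests has absolute correlation at least $3\delta$ with some class. □

*Proof of Theorem 3.* Every test is bounded by 1 on the unit ball. The summands in Step 3 are unbiased and bounded by $K$. By Hoeffding's inequality, all estimates in an epoch are accurate to within $\delta$, except with probability $\epsilon/(4E)$. Combining this with Lemma 6, we may assume that neither kind of failure occurs in any epoch, except with total probability $\epsilon/2$.

Then every update has $\sigma\,\mathrm{corr}(\phi,i)\ge\delta$, and
$$\mathbb E(r_i-f_i-\sigma\delta\phi)^2\le\mathbb E(r_i-f_i)^2-2\delta^2+\delta^2.$$
Clipping cannot increase the distance to $r_i$. So each update lowers $\mathbb E\|r-f\|^2$ by at least $\delta^2$. This quantity starts at no more than $K$, so the algorithm stops in Step 4 within $E$ epochs. At that point all true correlations are below $3\delta$ in absolute value, and Lemma 6 shows that $h_f$ has error at most $\epsilon/2$. Including the failure probability, the error is at most $\epsilon$.

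For the cost, note that there are at most $(d+1)^D$ monomials. Each region is some $A_j$ intersected with at most $J+1$ halfspaces. We evaluate $f$ at a context by replaying the updates in order, which also determines membership in all the earlier sets $A_j$. The number of rounds, the training time and the evaluation time are therefore polynomial in $e^\Gamma$, $1/\delta$ and $(d+1)^D$. Their logarithms are
$$O\big(\Gamma+D(L+\ln d)+\ln(K/\epsilon)\big).$$
Substituting $\Gamma$ and $D=O(K^2L\ln K)$ proves the theorem. □

This counts arithmetic operations. For rational inputs, the bit complexity has the same form times a polynomial in the input precision. The only irrational quantity is $\|\theta\|$, and it occurs only in comparisons that can be squared.

*Proof of Corollary 4.* Here $L=O(\ln d)$ and $K^2\le\sqrt d$. For $\ln(1/\epsilon)\le d$, Theorem 3 gives
$$\ln\tau=O\Big(\sqrt{d\ln(1/\epsilon)\ln d}+\sqrt d\ln^3d\Big).$$
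The first term dominates when $\ln(1/\epsilon)\ge\ln^5d$. This is the upper bound in (a).

For the lower bound in (a), take a learner of cost $\tau$. Set $T=\lceil\tau/\epsilon\rceil$ and $k=\lfloor\ln(1/(3\epsilon))/(C\ln d)\rfloor$, which lies in the range of Theorem 1. By (1), we get $\mathbb E[M_T]\le2\epsilon T<Td^{-Ck}$ in time at most $3\tau^2/\epsilon$. Theorem 1 forces $3\tau^2/\epsilon>e^{c\sqrt{kd}}$. In the given range $\ln(1/\epsilon)=o(\sqrt{kd})$, so $\ln\tau=\Omega(\sqrt{kd})$, as claimed.

For the upper bound in (b), choose $\ln(1/\epsilon)=c'\ln^2T/(d\ln d)$ with a small constant $c'>0$. By (a), the cost is at most $\sqrt T\le\epsilon T$. Then (1) gives $\mathbb E[M_T]\le2\epsilon T$ in time at most $T^2$. For the lower bound in (b), apply Theorem 1 with $k=\lceil(A\ln T/c)^2/d\rceil=O(\ln^2T/d)$. □

**Discussion.** We have not determined the exact dependence on $K$. Applying Theorem 2 in a smaller dimension and padding with zeros shows, under Assumption 3, that the exponent must grow like $K^{\Omega(1)}$ for $K\le d^C$. The exponent in Theorem 3 grows like $K^2$ up to logarithms. Our algorithm also relies on i.i.d. contexts, and we do not know whether Corollary 4(b) holds for adversarial ones. Finally, nothing here decides whether an efficient learner can make $\mathrm{poly}(1/\gamma)$ mistakes with noiseless feedback and a constant number of classes.
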